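\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{float}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ran}{\operatorname{range}}

\title{Convergence and Attracting Breakdowns of Windowed Nonlinear GMRES on the Preconditioned Richardson Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when windowed nonlinear GMRES, NGMRES($m$), solves a preconditioned linear system from almost every initial guess in exact arithmetic. Let $M$ be the preconditioned coefficient matrix. We assume that $M+M^T$ is nonsingular, and that $M$ either is diagonalizable with real eigenvalues or satisfies an explicit eigenvector condition that holds for almost every matrix. For each depth $m\ge1$, we prove that the method converges from almost every initial guess if and only if $M+M^T$ is definite, $M$ is symmetric, or $M$ has at most $m+1$ distinct eigenvalues. In all other cases there is an open set of initial guesses from which the iterates converge to a point that is not the solution. The reason is that a breakdown of the windowed method, under a nondegeneracy condition, attracts all nearby runs. The results cover left and right preconditioning, and they apply to the classical Orthomin($m$) method. For symmetric positive definite systems and preconditioners, they give a sharp condition-number threshold that does not depend on the depth. Jacobi preconditioning of a one-dimensional diffusion problem with a coefficient jump fails in this way on all fine grids, for every depth between $1$ and the number of unknowns minus $2$.
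\end{abstract}

\section{Introduction}

Nonlinear GMRES (NGMRES) \cite{WO} improves a fixed-point iteration by combining the newest fixed-point step with earlier iterates. The coefficients come from a small least-squares problem. To limit the cost, one keeps a sliding window of $m+1$ iterates. This work concerns a basic question about the windowed method: for which linear problems and which depths $m$ does it converge?

Consider
\begin{equation}\label{eq:Axb}
g(x)=Ax-b=0,
\end{equation}
together with the preconditioned Richardson iteration
\begin{equation}\label{eq:q}
q(x)=x+P(b-Ax),
\end{equation}
where $A,P\in\R^{n\times n}$ are invertible. Following He \cite{He}, we study two methods. NGMRES($m$) minimizes the {\bf classical residual} $Ax-b$, and its preconditioned coefficient matrix is $M=AP$. NGMRESr($m$) minimizes the {\bf preconditioned residual} $r(x)=P(Ax-b)$, and its matrix is $M=PA$. On \eqref{eq:Axb}, both are forms of the truncated method Orthomin($m$) \cite{Vinsome,EES}.

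Three sufficient conditions for convergence are known. If $M+M^T$ is definite, every run converges \cite{EES}. If $M$ is symmetric, the windowed method reproduces GMRES as long as GMRES makes strict progress \cite{GH,He}; such short recurrences exist only for special matrices \cite{FM}. The same agreement holds for any $M$ if the window is long enough to hold the whole GMRES run.

Outside these cases, it is classical that the method can break down \cite{SS}. A breakdown, however, requires an inner product to vanish exactly, so it says nothing by itself about typical initial guesses. The untruncated method can break down too, and yet, for the matrices considered here, it solves the system from almost every initial guess. For restarted GMRES, Embree \cite{Embree} found regions of stagnating initial residuals in small examples, and complete stagnation is studied in \cite{ZOE}. Examples in which a larger depth does not improve the rate of Orthomin appear in \cite{DS}. Recent analyses of NGMRES \cite{He25,HRX} and of windowed Anderson acceleration \cite{LZ} rest on contraction hypotheses or on the gain of each least-squares step. It has also been reported that a Euclidean least-squares norm can cause failure when the problem calls for another norm; see \cite{HR}. We know of no earlier necessary and sufficient condition for convergence of the windowed method from almost every initial guess.

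We show that, for a large class of matrices, the three known conditions are the only ones. The results are as follows.
\begin{itemize}
\item For any invertible $M$ and any $m\ge1$, a nondegenerate breakdown that occurs once the window is full is attracting. All nearby runs, including those for nearby matrices, converge to points that do not solve \eqref{eq:Axb} (Theorem \ref{thm:trap}).
\item Suppose that $M+M^T$ is nonsingular, and that $M$ is diagonalizable with real eigenvalues or satisfies the generic condition (G) of section \ref{sec:main}. Then the method converges from almost every initial guess exactly when $M+M^T$ is definite, $M$ is symmetric, or $M$ has at most $m+1$ distinct eigenvalues. Otherwise it fails on an open set (Theorem \ref{thm:main}).
\item For symmetric positive definite $A$ and $P$, let $\kappa$ bound the eigenvalue ratio of $PA$ and let $\chi$ bound that of $P$. Every run converges if $(\sqrt\kappa-1)(\sqrt\chi-1)<2$. If the product exceeds $2$, then for each $n\ge3$ there is one such pair on which all depths $1\le m\le n-2$ fail on open sets (Corollary \ref{cor:spd}).
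\end{itemize}
Thus a longer window is no cure for an indefinite symmetric part, even when the Richardson iteration itself converges quickly. All statements are for exact arithmetic.

Section \ref{sec:prelim} records the residual recurrence and its connection with GMRES. Section \ref{sec:main} states and proves the main results. Section \ref{sec:ex} treats symmetric and nonsymmetric examples, and section \ref{sec:con} concludes.

\section{NGMRES and NGMRESr on preconditioned Richardson iteration}\label{sec:prelim}

We write $\|\cdot\|$ for the 2-norm. Algorithm \ref{alg} contains both methods: it is NGMRES($m$) for $f=g$ and NGMRESr($m$) for $f=r$.

\begin{algorithm}[H]
\caption{NGMRES($m$) ($f=g$) and NGMRESr($m$) ($f=r$)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input:} $x_0$ and an integer $m\ge1$
\FOR{$k=0,1,\dots$}
\STATE with $m_k=\min\{k,m\}$, choose $\beta_0,\dots,\beta_{m_k}$ to minimize
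\[
\Big\|f(q(x_k))+\sum_{i=0}^{m_k}\beta_i\big(f(q(x_k))-f(x_{k-i})\big)\Big\|
\]
\STATE set $x_{k+1}=q(x_k)+\sum_{i=0}^{m_k}\beta_i\,(q(x_k)-x_{k-i})$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $s_k=f(x_k)$. Since $f$ is affine and $f(q(x))=(I-M)f(x)$, the residual $s_{k+1}$ is the element of least norm in
\begin{equation}\label{eq:space}
s_k+\spn\{Ms_k,\ s_k-s_{k-1},\ \dots,\ s_k-s_{k-m_k}\}.
\end{equation}
This determines $s_{k+1}$, and hence $x_{k+1}$, even if the coefficients are not unique. The map $x_0\mapsto s_0$ is an affine bijection, so it preserves open sets and null sets. We can therefore work with $M$ and $s_0$ alone. The two lemmas of this section are essentially known \cite{EES,Brown,GH}; we prove them in the form needed later.

\subsection{The residual recurrence}

Define
\[
\varphi(s)=s^TMs.
\]
A run \emph{breaks down at step $k$} if $k$ is the first index with $\varphi(s_k)=0$, and $s_k\ne0$.

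\begin{lemma}\label{lem:rec}
Assume that $\varphi(s_j)\neq0$ for all $j<k$. Define $p_0,p_1,\dots$ recursively by letting $\gamma_jp_j$ be the component of $Ms_j$ orthogonal to $p_{j-m_j},\dots,p_{j-1}$, where $\gamma_j\ge0$, and $\|p_j\|=1$ if $\gamma_j>0$. Then, for $j<k$, we have $\gamma_j>0$,
\begin{equation}\label{eq:rec}
s_{j+1}=s_j-t_jp_j,\qquad t_j=s_j^Tp_j=\varphi(s_j)/\gamma_j,
\end{equation}
the vectors $s_{j+1},p_{j-m_j},\dots,p_j$ are mutually orthogonal, and
\begin{equation}\label{eq:key}
\varphi(s_{j+1})=-t_j\,s_{j+1}^TMp_j.
\end{equation}
If $\varphi(s_k)=0$, then $s_l=s_k$ for all $l\ge k$.
\end{lemma}

\begin{proof}
We use induction on $j$. The earlier $t_i$ are nonzero, so the differences in \eqref{eq:space} span the same space as $p_{j-m_j},\dots,p_{j-1}$. These vectors are orthonormal and orthogonal to $s_j$. Since $s_j^TMs_j\ne0$, the vector $Ms_j$ is not in their span. Orthogonal projection now gives \eqref{eq:rec} and the orthogonality relations. In particular $s_{j+1}^TMs_j=0$, and substituting $Ms_{j+1}=Ms_j-t_jMp_j$ gives \eqref{eq:key}.

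If $\varphi(s_k)=0$, then $s_k$ is orthogonal to the span in \eqref{eq:space}, so $s_{k+1}=s_k$. By induction, each later search space is contained in that of step $k$.
\end{proof}

\subsection{Connection with preconditioned GMRES}

For $v\in\C^n$, let $K_j=[v,Mv,\dots,M^{j-1}v]$, and set
\[
D_j(v)=\det(K_j^TMK_j),\qquad \Gamma_j(v)=\det\big((MK_j)^TMK_j\big),\qquad D_0=\Gamma_0=1.
\]
These are homogeneous polynomials of degree $2j$ with real coefficients. Throughout, transposes are taken without conjugation, and orthogonality in $\C^n$ refers to the bilinear form $y^Tz$.

When $\Gamma_j(v)\ne0$, let $\Pi_j$ be the orthogonal projector onto $\ran(MK_j)$, and put
\[
\hat s_j(v)=(I-\Pi_j)v,\qquad \hat p_j(v)=(I-\Pi_j)M^{j+1}v.
\]
By Cramer's rule, $\Gamma_j\hat s_j$ and $\Gamma_j\hat p_j$ are polynomial in $v$. For real $v$, the vector $\hat s_j(v)$ is the $j$th GMRES residual.

\begin{lemma}\label{lem:gmres}
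Let $s_0=v\in\R^n$ satisfy $D_1(v)\cdots D_k(v)\ne0$. Assume that $k\le m+1$ or that $M$ is symmetric. Then, for $j<k$, we have $\varphi(s_j)\ne0$ and $p_j$ is parallel to $\hat p_j(v)$. For $j\le k$, we have $s_j=\hat s_j(v)$ and
\begin{equation}\label{eq:phiD}
\varphi(s_j)=\pm D_j(v)D_{j+1}(v)/\Gamma_j(v)^2.
\end{equation}
\end{lemma}

\begin{proof}
For $j\le k$ the real matrix $K_j$ has full rank, so $\Gamma_j>0$. The Schur complement formula gives
\[
\Gamma_j\,\hat s_j^TM^{j+1}v=\det\big([MK_j,v]^T[MK_j,M^{j+1}v]\big)=\pm D_{j+1}.
\]
Cramer's rule shows that the coefficient of $M^jv$ in $\hat s_j$ is $\pm D_j/\Gamma_j$. Since $\hat s_j\perp\ran(MK_j)$, these two facts give \eqref{eq:phiD} with $\hat s_j$ in place of $s_j$.

Suppose that $j<k$, that $s_j=\hat s_j$, and that $p_0,\dots,p_{j-1}$ form an orthonormal basis of $\ran(MK_j)$. Then $\varphi(s_j)\ne0$. If $j\le m$, the vector $p_j$ is orthogonal to all earlier directions by definition. The same holds for any $j$ if $M$ is symmetric, because $p_i^TMs_j=s_j^TMp_i=0$ for $i\le j-2$. As $Ms_j\in\ran(MK_{j+1})$, it follows that $p_j$ is parallel to $\hat p_j$ and $s_{j+1}=\hat s_{j+1}$. Induction completes the proof.
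\end{proof}

\section{Convergence from Almost Every Initial Guess}\label{sec:main}

We consider two classes of invertible matrices $M\in\R^{n\times n}$.
\begin{itemize}
\item[(R)] $M$ is diagonalizable and its eigenvalues are real.
\item[(G)] $M$ has $n$ distinct eigenvalues $\lambda_1,\dots,\lambda_n$, with eigenvectors $u_1,\dots,u_n\in\C^n$ such that all principal minors of $G=(u_i^Tu_j)_{i,j}$ are nonzero.
\end{itemize}
Condition (R) holds whenever $A$ is symmetric and $P$ is symmetric positive definite. Condition (G) holds whenever the eigenvalues are real and distinct, because $G$ is then positive definite.

Condition (G) also holds for almost every real matrix. Indeed, the complex matrices that violate it form a constructible set that misses a neighborhood of $\operatorname{diag}(1,\dots,n)$. They therefore lie in a proper algebraic set.

\begin{theorem}\label{thm:main}
Consider NGMRES($m$) with $M=AP$, or NGMRESr($m$) with $M=PA$, where $m\ge1$. Assume that $M$ satisfies {\rm(R)} or {\rm(G)} and that $M+M^T$ is nonsingular. Let $d$ be the number of distinct eigenvalues of $M$. Then the iterates converge to $A^{-1}b$ for almost every $x_0$ if and only if at least one of the following holds:
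\begin{enumerate}
\item[(i)] $M+M^T$ is positive or negative definite;
\item[(ii)] $M=M^T$;
\item[(iii)] $m\ge d-1$.
\end{enumerate}
If none of them holds, there is a nonempty open set of initial guesses for which the iterates converge to a point different from $A^{-1}b$. This set can be chosen to contain points arbitrarily close to $A^{-1}b$.
\end{theorem}

The new part is the failure statement, and its proof has two steps. We first show that a nondegenerate breakdown attracts nearby runs. We then show that such a breakdown is reached from some initial guess whenever (i)--(iii) fail.

\subsection{Regular breakdowns are attracting}

A breakdown at step $k\ge m$ is called \emph{regular} if
\begin{equation}\label{eq:regular}
Ms_k\notin\spn\{p_{k-m},\dots,p_{k-1}\}
\quad\text{and}\quad
p_j^TMs_k\ne0\ \text{ for } k-m\le j<k.
\end{equation}

\begin{theorem}\label{thm:trap}
Let $M_*$ be any invertible real matrix and let $m\ge1$. Assume that the run with data $(M_*,s_0^*)$ has a regular breakdown at step $k\ge m$, with residual $s^*$. Then, for every $\varepsilon>0$, there is a neighborhood of $(M_*,s_0^*)$ such that the residuals of every run with data in this neighborhood converge to a limit $s_\infty$ with $\|s_\infty-s^*\|\le\varepsilon$. In particular, $s_\infty\ne0$ if $\varepsilon<\|s^*\|$.
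\end{theorem}

The idea is the following. Near a breakdown the residual hardly moves, so each new direction is almost the one that has just left the window. The method thus cycles through $m+1$ directions. By \eqref{eq:key}, successive step lengths differ by a factor proportional to $s^TMp$, and for one direction of the cycle this factor vanishes at the breakdown.

\begin{proof}
Let $e_{k-m},\dots,e_k$ be the directions $p_{k-m},\dots,p_k$ of the given run. The last one is defined because of \eqref{eq:regular}. Extend $e_j$ to all $j$ with period $m+1$. Then
\[
(s^*)^Te_j=0\ \text{ for all } j,\qquad a:=\min_j|e_j^TM_*s^*|>0.
\]
Applying \eqref{eq:key} with $j=k-1$, where $t_{k-1}\ne0$, gives
\begin{equation}\label{eq:zero}
(s^*)^TM_*e_{k-1}=0.
\end{equation}

Now take data $(M,s_0)$ near $(M_*,s_0^*)$. By continuity, the new run has $\varphi(s_j)\ne0$ for $j<k$ and $\gamma_k>0$. For $l\ge k$, as long as the directions are defined, put $t_l=s_l^Tp_l$ and
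\[
\delta_l=\|M-M_*\|+\|s_l-s^*\|+\max_{l-m\le j\le l}\ \min_{\pm}\|p_j\pm e_j\|.
\]
The number $\delta_k$ tends to zero as the data tend to $(M_*,s_0^*)$. Below, $C\ge1$ and the implied constants depend only on the given run.

Suppose that $\delta_l\le\delta$, with $\delta$ small. Then $|t_l|\le C\delta_l$. If $t_l=0$, the residual is constant from step $l$ on. Otherwise, write
\[
Ms_l=\sum_{j=l-m}^{l}c_jp_j,\qquad |c_j|\ge a-O(\delta).
\]
The component of $Ms_{l+1}=Ms_l-t_lMp_l$ orthogonal to $p_{l-m+1},\dots,p_l$ equals $c_{l-m}p_{l-m}+O(|t_l|)$. Hence $\gamma_{l+1}\ge a/2$ and $p_{l+1}=\pm p_{l-m}+O(|t_l|)$. Since $e_{l+1}=e_{l-m}$, we obtain
\begin{equation}\label{eq:drift}
\delta_{l+1}\le\delta_l+C|t_l|.
\end{equation}
Moreover, \eqref{eq:rec} and \eqref{eq:key} give
\[
|t_{l+1}|=\frac{|s_{l+1}^TMp_l|}{\gamma_{l+1}}\,|t_l|
\le\frac2a\Big(|(s^*)^TM_*e_l|+O(\delta)\Big)|t_l|.
\]
Thus $|t_{l+1}|\le C|t_l|$ at every such step. By \eqref{eq:zero}, $|t_{l+1}|\le C\delta|t_l|$ whenever $l\equiv k-1\pmod{m+1}$.

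Fix $\delta\le\varepsilon$ so small that these estimates hold and $C^{m+1}\delta\le1/2$. As long as $\delta_l\le\delta$, every $m+1$ consecutive steps reduce $|t_l|$ by a factor of at least two. The sum of the step lengths from step $k$ on is then at most $2(m+1)C^m|t_k|$. By \eqref{eq:drift}, the next distance satisfies
\[
\delta_{l+1}\le\big(1+2(m+1)C^{m+2}\big)\delta_k.
\]
If $\delta_k$ is small enough, the right-hand side is at most $\delta$. By induction, $\delta_l\le\delta$ throughout the run and the step lengths are summable. So $s_l$ converges to a point within $\delta$ of $s^*$.
\end{proof}

For symmetric $M$ no breakdown is regular, since \eqref{eq:key} gives $p_{k-1}^TMs_k=s_k^TMp_{k-1}=0$. The next theorem shows that, under (G), symmetry is essentially the only obstacle.

\subsection{Existence of regular breakdowns}

Let $\mathcal{C}=\{s\in\R^n:\varphi(s)=0\}$. If $M+M^T$ is indefinite, this cone has dimension $n-1$.

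\begin{theorem}\label{thm:exist}
Assume that $M$ is invertible, nonsymmetric and satisfies {\rm(G)}, and that $M+M^T$ is indefinite and has rank at least $3$. Let $1\le m\le n-2$. Set $k=m$ if $m$ is even or $m=n-2$, and $k=m+1$ otherwise. Then every $s\in\mathcal{C}$ outside a semialgebraic set of dimension at most $n-2$ is the residual at a regular breakdown at step $k$, for a suitable $s_0\in\R^n$.
\end{theorem}

We outline the argument first. By Lemma \ref{lem:gmres}, a breakdown at step $k$ corresponds to a real zero of $D:=D_{k+1}$. Regularity is governed by the polynomials
\[
\Phi_i(v)=\big(\Gamma_i\hat p_i\big)^TM\big(\Gamma_k\hat s_k\big),\qquad 0\le i<k.
\]
We show that $D$ has many real zeros and has no factor in common with any $\Phi_i$.

We use two standard facts from real algebraic geometry \cite[Section 2.8]{BCR}. The common real zeros of two coprime polynomials in $n$ variables form a set of dimension at most $n-2$. Also, a semialgebraic map does not increase dimension.

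For an index set $S$, let $V_S$ be the complex span of the $u_l$ with $l\in S$. Let $G_S$ and $\Lambda_S$ be the corresponding principal submatrices of $G$ and $\operatorname{diag}(\lambda_l)$. Condition (G) says that $\C^n=V_S\oplus V_S^\perp$ for every $S$. We write $v=\sum_l\xi_lu_l$. If exactly $j$ of the $\xi_l$ are nonzero, with index set $S$, then $\ran K_j=V_S$ and $\det G_S\ne0$. Therefore
\begin{equation}\label{eq:nonzero}
D_j(v)\ne0\quad\text{and}\quad\Gamma_j(v)\ne0.
\end{equation}

\begin{proof}
Note that $m\le k\le\min\{m+1,n-2\}$, and that either $k$ is even or $k=n-2$. We prove three claims.
\begin{enumerate}
\item[(a)] $D$ is irreducible over $\C$.
\item[(b)] $D$ divides none of $\Phi_0,\dots,\Phi_{k-1}$.
\item[(c)] For every $s\in\mathcal{C}$ outside a semialgebraic set of dimension at most $n-2$, there is $v\in\R^n$ with $\ran K_n=\R^n$, $D(v)=0$, $\hat s_k(v)=s$ and $Ms\notin\ran(MK_k)$.
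\end{enumerate}

\emph{Proof of Claim (a).} The symmetric matrix $\big(u_i^T(M+M^T)u_j\big)_{i,j}$ has rank at least $3$. Symmetric elimination with pivots of order one or two produces nonsingular principal submatrices whose orders increase by one or two until the rank is reached. So there is one of order $3$ or $4$. Since $k+2\ge4$ or $k+2=n$, we can choose $T$ with $|T|=k+2$ such that $\varphi$ has rank at least $3$ on $V_T$.

In the coordinates $\xi_l$, $l\in T$, the form $y^TMz$ has the invertible matrix $N=G_T\Lambda_T$. For $v\in V_T$, the matrix $K_{k+1}$ has coordinates $Y=(\xi_l\lambda_l^{j})_{l\in T,\,0\le j\le k}$. The Cauchy--Binet formula gives
\[
D(v)=\det(Y^TNY)=\det(N)\,\eta^TN^{-1}\eta,\qquad \eta_l=c_l\prod_{j\in T\setminus\{l\}}\xi_j.
\]
Here $\eta$ is the vector of signed maximal minors of $Y$, and the $c_l$ are signed Vandermonde determinants, all nonzero. Thus
\[
D|_{V_T}=\Big(\prod_{l\in T}\xi_l\Big)^2Q\big((\xi_l^{-1})_{l\in T}\big)
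\]
for a quadratic form $Q$. Because $N^{-1}+N^{-T}=N^{-1}(N+N^T)N^{-T}$, the form $Q$ has rank at least $3$ and is irreducible.

The substitution $\xi_l\mapsto\xi_l^{-1}$ is an automorphism of the ring of Laurent polynomials. Hence $D|_{V_T}$ is irreducible up to a monomial factor. No $\xi_l$ divides it, since
\[
(N^{-1})_{ll}=\frac{\det G_{T\setminus\{l\}}}{\lambda_l\det G_T}\ne0.
\]
So $D|_{V_T}$ is irreducible. Any factors of $D$ are homogeneous and keep their degrees when restricted to $V_T$. Therefore $D$ is irreducible.

\emph{Proof of Claim (b).} Suppose that $D$ divides $\Phi_i$. Fix $S$ with $|S|=k$, a vector $v\in V_S$ with $k$ nonzero coordinates, and $w\in\C^n$. We expand both polynomials at $v+\epsilon w$.

At $\epsilon=0$ the matrix $K_{k+1}$ has rank $k$. After a column operation its last column is $O(\epsilon)$, and so $D(v+\epsilon w)=O(\epsilon^2)$.

By \eqref{eq:nonzero}, we can write $\hat s_k(v+\epsilon w)=\pi_\epsilon(M)(v+\epsilon w)$. Here the polynomial $\pi_\epsilon$ depends analytically on $\epsilon$, and $\pi_0(z)=\prod_{l\in S}(1-z/\lambda_l)$. Thus
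\[
\hat s_k(v+\epsilon w)=\epsilon y+O(\epsilon^2),\qquad y\in\pi_0(M)w+V_S.
\]
Differentiating the relations $\hat s_k\perp\ran(MK_k)$ at $\epsilon=0$ gives $y\in V_S^\perp$. Since $\pi_0(M)$ is invertible modulo $V_S$, the vector $y$ runs through all of $V_S^\perp$ as $w$ varies. The coefficient of $\epsilon$ in $\Phi_i(v+\epsilon w)$ must vanish, because $D$ divides $\Phi_i$. By continuity in $v$, it follows that
\begin{equation}\label{eq:coupling}
(\Gamma_i\hat p_i)(v)^TMy=0\qquad\text{for all } v\in V_S,\ y\in V_S^\perp.
\end{equation}

We next check that the vectors $(\Gamma_i\hat p_i)(v)$, $v\in V_S$, span $V_S$. Take $J\subset S$ with $|J|=i+1$, and a generic $v\in V_J$. Then $(\Gamma_i\hat p_i)(v)$ is a nonzero vector of $V_J$ orthogonal to $Mv,\dots,M^iv$. Up to a common factor, its products with the $u_l$, $l\in J$, are therefore
\[
\Big(\lambda_l\,\xi_l\prod_{j\in J\setminus\{l\}}(\lambda_l-\lambda_j)\Big)^{-1}.
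\]
As $v$ varies, these tuples span $\C^{i+1}$. Since $G_J$ is invertible, the vectors span $V_J$. The spaces $V_J$ together span $V_S$.

So \eqref{eq:coupling} says that $MV_S^\perp\subset V_S^\perp$, or equivalently $M^TV_S\subset V_S$. This holds for every $S$ with $k$ elements. Intersecting these spaces gives $M^Tu_l=\mu_lu_l$ for each $l$. Multiplying by $u_l^T$ and using $u_l^Tu_l\ne0$ gives $\mu_l=\lambda_l$. Hence $M^T=M$, a contradiction.

\emph{Proof of Claim (c).} Let $\psi$ be the characteristic polynomial of $M$. For $s=\sum_l\sigma_lu_l\in\R^n$, write
\begin{equation}\label{eq:resolvent}
s^TM(zI-M)^{-1}s=\sum_{l=1}^n\frac{\omega_l}{z-\lambda_l}=\frac{\nu(z)}{\psi(z)},\qquad\omega_l=\lambda_l\,\sigma_l\,s^Tu_l,
\end{equation}
where $\nu$ is a real polynomial. Each $\omega_l$ is a product of two nonzero linear forms in $s$, so it is not divisible by the irreducible form $\varphi$. Neither is $s^TM^2s$: an identity $s^TM^2s=c\,\varphi(s)$, evaluated at $u_l$, would give $\lambda_l=c$ for all $l$. After discarding a subset of $\mathcal{C}$ of dimension at most $n-2$, we may thus assume that $s^TM^2s\ne0$ and that all $\omega_l\ne0$.

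At infinity, \eqref{eq:resolvent} equals $\varphi(s)z^{-1}+(s^TM^2s)z^{-2}+\cdots$, so $\nu$ has degree exactly $n-2$. It does not vanish at any $\lambda_l$. It does not vanish at $0$ either, where \eqref{eq:resolvent} equals $-\|s\|^2$. Because $k$ is even or $k=n-2$, the polynomial $\nu$ has a real factor $\pi$ of degree $k$, and we normalize it by $\pi(0)=1$. Define
\[
v=\pi(M)^{-1}s\in\R^n.
\]
All eigenvector coordinates of $v$ are nonzero, so $\ran K_n=\R^n$. For any polynomial $h$ of degree at most $k$,
\[
s^TMh(M)v=\sum_l\frac{\omega_lh(\lambda_l)}{\pi(\lambda_l)}
=\sum_l\operatorname*{Res}_{z=\lambda_l}\frac{h(z)\,(\nu/\pi)(z)}{\psi(z)}=0,
\]
since the numerator is a polynomial of degree at most $n-2$. Thus $s^TMK_{k+1}=0$. As $s=\pi(M)v$ is a nonzero vector in $\ran K_{k+1}$, we get $D(v)=0$. From $\pi(0)=1$ and $s\perp\ran(MK_k)$ we get $s=\hat s_k(v)$. Finally, $\deg\pi=k$ implies $Ms\notin\ran(MK_k)$.

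\emph{Conclusion.} Put $\Psi=D_1\cdots D_k\,\Phi_0\cdots\Phi_{k-1}$. The polynomials $D_1,\dots,D_k$ are nonzero by \eqref{eq:nonzero} and have smaller degree than $D$. Together with Claims (a) and (b), this shows that $D$ and $\Psi$ are coprime. Their common real zeros form a set of dimension at most $n-2$. The same bound holds for the image under $\hat s_k$ of the part of this set where $\Gamma_k\neq0$.

Take $s$ as in Claim (c) and outside this image. The corresponding $v$ has $\Psi(v)\ne0$. By Lemma \ref{lem:gmres}, the run with $s_0=v$ breaks down at step $k$ with residual $s$, and $p_j^TMs\ne0$ for all $j<k$. Since also $Ms\notin\ran(MK_k)=\spn\{p_0,\dots,p_{k-1}\}$, condition \eqref{eq:regular} holds.
\end{proof}

\subsection{Repeated eigenvalues and proof of the main theorem}

Under (R), we reduce to distinct eigenvalues by choosing one vector from each eigenspace. The following lemma preserves the rank hypothesis.

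\begin{lemma}\label{lem:rank}
Let $B$ be a nondegenerate symmetric bilinear form on $\R^n=E_1\oplus\dots\oplus E_d$, where $d\ge3$ and each $E_l\neq\{0\}$. Assume that $B$ is definite on each $E_l$. Then there are $u_l\in E_l$ for which $(B(u_i,u_j))_{i,j}$ has rank at least $3$.
\end{lemma}

\begin{proof}
This is clear if all $E_l$ are lines, so let $\dim E_1\ge2$. Suppose that every choice gives rank at most $2$. We will find a nonzero vector that is $B$-orthogonal to $\R^n$. In this proof, orthogonality refers to $B$.

First assume that $B$ is degenerate on $\spn\{u,w\}$ for all nonzero $u\in E_2$ and $w\in E_3$. Then $E_2$ and $E_3$ are lines, since otherwise we could take $u\perp w$. Let $z\ne0$ be a vector of $E_2+E_3$ orthogonal to both. For $e\in E_l$ with $l\ne2,3$, the Gram determinant of $e,z,u$ is $-B(e,z)^2B(u,u)$, and it must vanish. So $z$ is orthogonal to $\R^n$.

Otherwise, $B$ is nondegenerate on $\spn\{u,w\}$ for a nonempty open set of pairs $(u,w)\in E_2\times E_3$. For such a pair, let $\Pi$ be the orthogonal projector onto this plane. The rank assumption and polarization give
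\[
B(e-\Pi e,\ e'-\Pi e')=0\qquad\text{for } e\in E_l,\ e'\in E_{l'},\ l,l'\notin\{2,3\}.
\]
In particular, $\Pi$ is an isometry on $E_1$, and so it maps $E_1$ onto the plane. Choose $e\in E_1$ with $\Pi e=u$. Then $z=e-u\ne0$ is orthogonal to $u$, to $w$, and to every $E_l$ with $l\ne2,3$.

Since $z\perp E_1$, the vector $e=e(u)$ is the orthogonal projection of $u$ onto $E_1$. It is linear in $u$ and independent of $w$. Varying $w$ gives $z\perp E_3$. Varying $u$ and polarizing the identity $B(e(u),e(u))=B(u,u)$ gives $z\perp E_2$. Again $z$ is orthogonal to $\R^n$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Under (i), there is $\mu>0$ with $|\varphi(s)|\ge\mu\|s\|^2$ for all $s$. Minimizing in \eqref{eq:space} along $Ms_k$ alone gives the classical bound \cite{EES}
\[
\|s_{k+1}\|^2\le\big(1-\mu^2/\|M\|^2\big)\|s_k\|^2,
\]
so every run converges.

Assume (ii) or (iii). None of $D_1,\dots,D_d$ is the zero polynomial. Under (G) this is \eqref{eq:nonzero}, and under (R) the same argument applies to a choice of one real eigenvector for each eigenvalue. Hence Lemma \ref{lem:gmres} applies with $k=d$ for almost every $s_0$. It gives $s_d=\hat s_d=0$, since the minimal polynomial of $M$ has degree $d$.

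Now suppose that (i)--(iii) all fail. Then $M+M^T$ is indefinite and $d\ge m+2\ge3$. Under (G), Theorem \ref{thm:exist} provides a regular breakdown.

Under (R), let $E_1,\dots,E_d$ be the eigenspaces, and let $B(y,z)=y^T(M+M^T)z$. On $E_l$ this form equals $2\lambda_ly^Tz$ and is definite. For nonzero $u_l\in E_l$, put $V=\spn\{u_1,\dots,u_d\}$.

The form $B$ is indefinite on $V$ for a nonempty open set of choices. If the eigenvalues have both signs, every choice will do. If they have one sign, take the spectral components of a generic vector on which $\varphi$ has the opposite sign. Outside a proper algebraic set of choices, $B$ has rank at least $3$ on $V$, by Lemma \ref{lem:rank}. Outside another such set, the $u_l$ are not pairwise orthogonal, because $M\ne M^T$.

Choose the $u_l$ with all three properties. In an orthonormal basis of $V$, the restriction $M|_V$ satisfies the hypotheses of Theorem \ref{thm:exist} with $d$ in place of $n$. A run that starts in $V$ stays in $V$, so its regular breakdown is also a regular breakdown for $M$.

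In both cases, Theorem \ref{thm:trap} gives an open set of $s_0\in\R^n$ for which $s_k$ has a nonzero limit. The iterates then converge to a point other than $A^{-1}b$. The recurrence is homogeneous in $s_0$, so all positive multiples of this open set have the same property.
\end{proof}

Table \ref{tab} collects the cases.

\begin{table}[H]
\footnotesize
\centering
\caption{NGMRES($m$) ($M=AP$) and NGMRESr($m$) ($M=PA$) under the hypotheses of Theorem \ref{thm:main}.}\label{tab}
\begin{tabular}{l|l|l}
\hline
Case & Initial guesses & Outcome\\
\hline
$M+M^T$ definite & all & convergence to the solution\\
\hline
$M=M^T$ or $m\ge d-1$ & almost all & solution found in at most $d$ steps\\
\hline
all other cases & a nonempty open set & convergence to a nonsolution\\
\hline
\end{tabular}
\end{table}

\begin{remark}
Some hypothesis such as {\rm(R)} or {\rm(G)} is needed, because of the normal matrices singled out in \cite{FM}. Let $Z$ be the direct sum of the $1\times1$ zero matrix and a $3\times3$ cyclic permutation matrix, and let $M=\frac14I+Z$. Then $d=4$, the matrix $M$ is nonsymmetric, and $M+M^T$ is nonsingular and indefinite. However, $M^T=\frac14I+Z^2$ is a quadratic polynomial in $M$. For $m=2$ this gives $p_0^TMs_3=0$, so discarding $p_0$ costs nothing, and almost every run terminates in four steps.
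\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Symmetric case}

Let $A$ be symmetric and let $P$ be symmetric positive definite. Then (R) holds, and both methods have $M+M^T=AP+PA$. Suppose that this matrix is nonsingular and that $1\le m\le d-2$. By Theorem \ref{thm:main}, each method converges from almost every initial guess exactly when $AP+PA$ is definite or $AP=PA$.

For a matrix with positive eigenvalues, let $\operatorname{cond}$ denote the ratio of the largest eigenvalue to the smallest.

\begin{corollary}\label{cor:spd}
Let $\kappa,\chi>1$. Consider symmetric positive definite $A$ and $P$ with $\operatorname{cond}(PA)\le\kappa$ and $\operatorname{cond}(P)\le\chi$.
\begin{enumerate}
\item[(a)] If $(\sqrt\kappa-1)(\sqrt\chi-1)<2$, then NGMRES($m$) and NGMRESr($m$) converge for every such pair, every depth and every initial guess.
\item[(b)] If $(\sqrt\kappa-1)(\sqrt\chi-1)>2$, then for every $n\ge3$ there is such a pair of order $n$ with the following properties. The spectral radius of $I-PA$ is $(\kappa-1)/(\kappa+1)$. For each $1\le m\le n-2$, each of the two methods converges to a nonsolution on a nonempty open set of initial guesses.
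\end{enumerate}
\end{corollary}

\begin{proof}
Let $W=P^{1/2}AP^{1/2}$, which has the eigenvalues of $PA$. We have $AP+PA=P^{-1/2}(WP+PW)P^{-1/2}$. The threshold for definiteness of $WP+PW$ is classical \cite{Strang,Nicholson}, and we recall the argument.

By the Kantorovich inequality, the angle between $y$ and $Wy$ is at most $\theta_\kappa$, where $\tan(\theta_\kappa/2)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The angle between $y$ and $Py$ is likewise at most $\theta_\chi$. The addition formula for the tangent shows that $\theta_\kappa+\theta_\chi-\pi/2$ has the sign of $(\sqrt\kappa-1)(\sqrt\chi-1)-2$. In case (a), we thus have $(Wy)^TPy>0$ for $y\ne0$, and condition (i) holds.

In case (b), take $2\times2$ matrices $W$ and $P$ with eigenvalues $\frac{2}{\kappa+1},\frac{2\kappa}{\kappa+1}$ and $1,\chi$, respectively. Orient them so that one vector $y$ is turned through both maximal angles, in opposite directions. Then $(Wy)^TPy<0$. Since $WP+PW$ has positive trace, it is nonsingular and indefinite. Extend $P$ by an identity block, and extend $W$ by distinct diagonal entries lying strictly between its two eigenvalues. Put $A=P^{-1/2}WP^{-1/2}$. Then $d=n$ and $AP+PA$ is nonsingular and indefinite. Also $AP\ne PA$, since commuting positive definite matrices have a positive definite product. Theorem \ref{thm:main} applies.
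\end{proof}

\begin{remark}
Restarting behaves differently. For the pairs in Corollary \ref{cor:spd}, the standard Chebyshev estimate shows that a cycle of $j$ preconditioned GMRES steps multiplies the residual norm by at most $2\sqrt\chi\,\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^j$. So a restart length that depends only on $\kappa$ and $\chi$ always suffices, whereas no sliding-window depth of this kind exists in case (b). Another remedy is to minimize $(Ax-b)^TP(Ax-b)$. This replaces $M$ by the symmetric matrix $W$.
\end{remark}

The hypotheses for failure are met by a standard model problem.

\begin{example}
Discretize $-(cu')'$ by the three-point scheme on the nodes $-N+1,\dots,N-1$, with Dirichlet conditions at $\pm N$. Let $c=1$ to the left of node $0$, and let $c=c_0$ to its right, where $c_0>0$ and $c_0\ne1$. Take the Jacobi preconditioner $P=\operatorname{diag}(A)^{-1}$, and put $\tau=(c_0-1)/(2c_0+2)$. If $N>2+\tau^{-2}$, then for every $1\le m\le n-2$, where $n=2N-1$, each of the two methods converges to a nonsolution on a nonempty open set of initial guesses.
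\end{example}

To see this, note that $AP+PA$ is tridiagonal with diagonal entries $2$. Its off-diagonal entries are $-1$, except for $-(1-\tau)$ between nodes $-1$ and $0$, and $-(1+\tau)$ between nodes $0$ and $1$. With $y_{\pm N}=0$, we get
\[
y^T(AP+PA)y=\sum_{i=-N}^{N-1}(y_{i+1}-y_i)^2+2\tau y_0(y_{-1}-y_1).
\]
Take $y_0=1$ and $y_{\pm1}=1\pm\tau$, and interpolate linearly from there to the boundary. The value is $-2\tau^2+2(1+\tau^2)/(N-1)$, which is negative. So $AP+PA$ is indefinite. It is irreducible and tridiagonal, so its rank is at least $n-1$.

The matrices $AP$ and $PA$ are nonsymmetric. They are similar to an irreducible symmetric tridiagonal matrix, so their eigenvalues are real and distinct. Theorems \ref{thm:exist} and \ref{thm:trap} now apply. For $c_0=3$, the conclusion holds for all $N\ge19$. The Jacobi iteration itself converges for every $N$, since $A$ is irreducibly diagonally dominant.

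\subsection{Nonsymmetric case}

Theorem \ref{thm:trap} can also be checked directly, with no assumption on the eigenvectors.

\begin{example}
Let $P=I$, $m=1$, and
\[
A=\begin{pmatrix}0&0&-1/2\\ 1&1&1/2\\ 1&-1&2\end{pmatrix},\qquad s_0=\begin{pmatrix}1\\1\\0\end{pmatrix}.
\]
\end{example}

The characteristic polynomial of $A$ is $(z-1)^3$. Thus the Richardson iteration finds the solution in at most three steps from every initial guess, and so does GMRES. For NGMRES(1), we compute
\[
p_0=(0,1,0)^T,\qquad s_1=(1,0,0)^T,\qquad As_1=(0,1,1)^T.
\]
This is a regular breakdown at step $1$. By Theorem \ref{thm:trap}, for all matrices and initial residuals near these, the residual norm of NGMRES(1) never falls below $0.7\|s_0\|$.

\section{Conclusion}\label{sec:con}

We have determined when NGMRES($m$) and NGMRESr($m$), with $m\ge1$, converge from almost every initial guess. The result holds for preconditioned matrices that have a nonsingular symmetric part and satisfy (R) or (G). In this class, definiteness, symmetry, and a window that holds the whole GMRES run are the only ways to obtain such convergence. In the remaining cases, truncation turns breakdowns into attractors.

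The failure statement has limits. We do not estimate the measure of the failing set. The runs constructed here stall near the GMRES residual of step $m$ or $m+1$, which may already be small when $m$ is large. The classification does not cover a singular symmetric part, defective matrices, or nonsymmetric normal matrices, although Theorem \ref{thm:trap} applies to any of them that has a regular breakdown. It also remains open how rounding errors and nonlinearity affect a run once it is near an attracting breakdown.

\end{document}
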